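\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prob}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rmk}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pd}{\mathbb{P}_d}
\newcommand{\Hd}{\mathbb{H}_d}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\dT}{\delta_{\rm T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fn}[1]{\|#1\|_{\rm F}}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\title{Computing Brascamp--Lieb Constants of All Feasible Data\\ by Relaxed Picard Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

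\begin{document}
\maketitle

\begin{abstract}
Weber and Sra proposed a Picard iteration for Brascamp--Lieb constants and stated a $\log(1/\epsilon)$ iteration bound for simple data. We show that one scalar relaxation parameter per step gives such a bound for every feasible datum, including those with no extremiser. From any starting point in dimension $d$, accuracy $\epsilon$ takes $O(d^5\log(1/\epsilon))$ iterations after an initial phase whose length does not depend on $\epsilon$. The relaxation cannot be dropped. When there is no extremiser, the error of the unrelaxed iteration is $(\cc+o(1))/k$, and we identify the rational number $\cc$ in terms of the critical subspaces.
\end{abstract}

\section{Introduction}
The inequalities of Brascamp and Lieb~\cite{BL} include those of H\"older, Young and Loomis--Whitney. Each is specified by a \emph{datum} $(\Ac,w)$, which consists of surjective linear maps $A_j:\R^d\to\R^{d_j}$ and real exponents $w_j>0$, $1\le j\le m$. We assume $d\geq2$.

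\begin{defn}[Brascamp--Lieb constant]
$\BL(\Ac,w)$ is the least $C\in(0,\infty]$ such that
\[
\int_{\R^d}\prod_j u_j(A_jx)^{w_j}\,dx\le C\prod_j\Big(\int_{\R^{d_j}}u_j\Big)^{w_j}
\]
for all integrable $u_j\ge0$. The datum is \emph{feasible} if this constant is finite.
\end{defn}

For feasible data, Lieb's theorem~\cite{Lieb} gives $-2\log\BL(\Ac,w)=\inf F$, where
\[
F(X):=\sum_j w_j\log\det(A_jXA_j^T)-\log\det X
\]
is defined on the cone $\pd$ of positive definite matrices. We measure the error by $f(X):=F(X)-\inf F$. If $f(X)\le\epsilon\le1$, then $(1+\epsilon)e^{-F(X)/2}$ lies between $\BL$ and $(1+\epsilon)\BL$. The minimisers of $F$ are the fixed points of
\[
G(X):=\Big(\sum_j w_jA_j^T(A_jXA_j^T)^{-1}A_j\Big)^{-1}.
\]

The main theorem of Weber and Sra~\cite{WS} concerns \emph{simple} data, for which there is a fixed point $\delta I\preceq X^*\preceq\Delta I$. It states that a regularised version of $G$, started in this order interval, needs a number of iterations logarithmic in $1/\epsilon$ and in $\delta$, $\Delta$ and related parameters. A general feasible datum need not have a fixed point at all.

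\begin{prob}\label{prob}
Can a Picard iteration built from $G$ reach $f\le\epsilon$ in $O(\log(1/\epsilon))$ steps for every feasible datum and every starting point, with no prior information on the datum?
\end{prob}

\subsection{Our approach}
We answer Problem~\ref{prob} affirmatively with the relaxed maps
\begin{equation}\label{eq:Gomega}
G_\omega(X):=\big((1-\omega)X^{-1}+\omega\,G(X)^{-1}\big)^{-1},\qquad\omega>0.
\end{equation}
Let $g$ be the norm of the Riemannian gradient of $F$. We prove two facts that hold wherever $g$ is small, however far out in the cone. First, $f\le d^{3/2}g/2$. Second, each eigenvalue of the Hessian is either at most $2d^{3/2}g$ or bounded away from zero. Steps with bounded $\omega$ remove the part of the gradient that belongs to the second group. One step with $\omega$ of order $1/g$ is then safe, and it reduces $f$ by a fraction that depends only on $d$.

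\subsection{Summary of contributions}
\begin{enumerate}
\item We give a rule for $\omega$ that converges linearly on all feasible data with real exponents. The coefficient of $\log(1/\epsilon)$ depends on the dimension alone (Theorem~\ref{thm:main}). The rule uses no simplicity assumption, no regularisation and no knowledge of $\delta$ or $\Delta$.
\item We determine the rate of $G$ itself, with its exact constant, on every feasible datum without a fixed point (Theorem~\ref{thm:exact}). There $G$ needs $(\cc+o(1))/\epsilon$ steps, so relaxation gives an exponential speed-up.
\item We give a closed-form map, which needs no eigenvalues and no memory, with a $\log^2(1/\epsilon)$ bound on all feasible data (Theorem~\ref{thm:memoryless}).
\end{enumerate}

\subsection{Outline}
Section~\ref{sec:bg} fixes notation. Section~\ref{sec:overview} states the results, and Section~\ref{sec:related} compares them with earlier work. The proofs are in Section~\ref{sec:proofs}. Section~\ref{sec:other} treats the closed-form map, and Section~\ref{sec:disc} discusses limitations.

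\section{Background and Notation}\label{sec:bg}
\subsection{Thompson geometry on positive definite matrices}
The space $\Hd$ of real symmetric matrices carries the inner product $\ip XY=\tr XY$. We write $\|\cdot\|$, $\fn\cdot$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The Thompson metric on $\pd$ is $\dT(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|$. The same formula with $\fn\cdot$ gives the Riemannian distance. Both metrics are complete. Being monotone and homogeneous, $G$ is non-expansive for $\dT$~\cite{WS}.

If $\varphi$ is $L$-Lipschitz on the spectra of $X,Y\in\Hd$, then comparing entries in their eigenbases gives, for every matrix $T$,
\begin{equation}\label{eq:lip}
\fn{\varphi(X)T-T\varphi(Y)}\le L\fn{XT-TY}.
\end{equation}

\subsection{Brascamp--Lieb inequalities}
\subsubsection{Basic notation}
A subspace $V$ is \emph{critical} if $\dim V=\sum_jw_j\dim A_jV$. A feasible datum is \emph{simple} if only $0$ and $\R^d$ are critical, and \emph{extremisable} if $F$ attains its infimum. For critical $V\subset W$, the induced maps $W/V\to A_jW/A_jV$, with the induced Euclidean structures, form a datum that we denote by $W/V$. Its critical subspaces are the $V'/V$ with $V\subset V'\subset W$ and $V'$ critical. The zero datum counts as extremisable.

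\begin{theorem}[{\cite[Theorem 1.13, Lemma 4.8, Theorem 7.13]{BCCT}}]\label{thm:bcct}
A datum is feasible if and only if $d=\sum_jw_jd_j$ and $\dim V\le\sum_jw_j\dim A_jV$ for all subspaces $V$. For a feasible datum:
\begin{enumerate}
\item if $V$ is critical, then $\BL(\Ac,w)$ is the product of the constants of $V$ and $\R^d/V$;
\item it is extremisable if and only if every critical subspace has a critical complement.
\end{enumerate}
\end{theorem}

From now on $(\Ac,w)$ is feasible. A datum $(C_jA_jB)_j$ with $C_j,B$ invertible is \emph{equivalent} to $\Ac$. The substitution $Y\mapsto BYB^T$ identifies its $f$ and $G$ with those of $\Ac$. For $X=BB^T$ put
\[
U_j=(A_jXA_j^T)^{-1/2}A_jB,\qquad P_j=U_j^TU_j,\qquad S=\sum_jw_jP_j,\qquad R=S-I.
\]
Then $U_jU_j^T=I$, the $P_j$ are orthogonal projections, $S\succ0$ and $\tr R=0$. Moreover
\[
G_\omega(X)=B(I+\omega R)^{-1}B^T,
\]
which we regard as defined when $I+\omega R\succ0$. Define a self-adjoint operator $H$ on $\Hd$ by
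\begin{equation}\label{eq:H}
HY=\tfrac12(SY+YS)-\sum_jw_jP_jYP_j,\qquad\text{so that}\qquad
\ip Y{HY}=\tfrac12\sum_jw_j\fn{[P_j,Y]}^2 .
\end{equation}
Thus $R$ and $H$ are the Riemannian gradient and Hessian of $F$ (Lemma~\ref{lem:step}). The numbers
\[
g:=\fn R,\qquad q:=\ip R{HR}^{1/2}
\]
and the spectrum of $H$ do not depend on the choice of $B$. The spectrum lies in $[0,1+g]$.

A datum is \emph{geometric} if $A_jA_j^T=I$ and $\sum_jw_jA_j^TA_j=I$. So $X$ is a fixed point exactly when $U=(U_j)_j$ is geometric. The \emph{gap} $\gamma\in(0,1]$ of an extremisable datum is the least non-zero eigenvalue of $H$ at a fixed point, with $\gamma=1$ if $H=0$. By Lemma~\ref{lem:geom}, the choice of fixed point is immaterial.

A chain $0=V_0\subsetneq\dots\subsetneq V_r=\R^d$ of critical subspaces is \emph{reducing} if every $V_i/V_{i-1}$ is extremisable. Maximal chains are reducing by Theorem~\ref{thm:bcct}. The \emph{graded datum} $\bigoplus_iV_i/V_{i-1}$ of a reducing chain is extremisable. We fix one reducing chain, the trivial one if $\Ac$ is extremisable, and let $\gamma$ be the gap of its graded datum.

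\subsubsection{Examples}
\begin{example}[No extremiser]\label{ex:chain}
Take the form $x_d$ with exponent $1$, and the forms $x_i\pm x_{i+1}$, $i<d$, with exponents $\frac12$. Choosing one sign for each $i$ gives a basis of the dual space, so at least $\dim V$ of the chosen forms are non-zero on a subspace $V$. Averaging over the signs proves feasibility.

If $V$ is critical, equality holds for every choice. Hence $x_i+x_{i+1}$ and $x_i-x_{i+1}$ vanish on $V$ together, in which case $x_i$ and $x_{i+1}$ vanish. Counting dimensions, the vanishing indices form a final segment. So the critical subspaces are exactly the spaces $\mathrm{span}(e_1,\dots,e_i)$, and no subquotient of dimension at least $2$ is extremisable.
\end{example}

\begin{example}[Small gap]\label{ex:gap}
Let $0<\gamma\le\frac12$. On $\R^2$ take $x_1,x_2$ with exponents $1-\gamma$ and $(x_1\pm x_2)/\sqrt2$ with exponents $\gamma$. This datum is simple and has gap $\gamma$. On diagonal matrices with ratio $\rho=X_{11}/X_{22}>1$ we have $f=\gamma\log\frac{(\rho+1)^2}{4\rho}$, and $G$ multiplies $\rho-1$ by $(1-\gamma)/(1+\gamma\frac{\rho-1}{\rho+1})$. Thus $G$ needs $\Omega(\gamma^{-1}\log(1/\epsilon))$ steps as $\epsilon\to0$.
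\end{example}

\section{Overview of our results}\label{sec:overview}
Put $K:=4d^{3/2}$. The \emph{relaxed iteration} stops if $g=0$, since $X$ is then a minimiser. Otherwise it performs one of the following \emph{rounds}, and repeats.
\begin{itemize}
\item[(L)] If $q^2<Kg^3$, take a \emph{long step}: apply $G_\omega$ with $\omega=1/(Kg)$.
\item[(S)] If $q^2\ge Kg^3$, make a \emph{sweep}. Let $h_1>\dots>h_n$ be the eigenvalues of $H$ on $\mathrm{span}\{R,HR,H^2R,\dots\}$ that exceed $Kg/2$. Apply $G_{1/h_1},\dots,G_{1/h_n}$ in turn. If one of these steps is undefined, or if $F$ has dropped in total by less than $g^2/(2d)$, discard them and apply $G$ instead.
\end{itemize}
An \emph{iteration} is one evaluation of a map~\eqref{eq:Gomega}, whether discarded or not. A round has at most $d^2$ iterations. The Lanczos process finds the $h_i$ from at most $d^2$ applications of $H$ and one tridiagonal eigenvalue problem. An application of $H$, like one of $G$, costs $O(md^3)$ operations. We work in exact arithmetic.

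\begin{theorem}\label{thm:main}
For every feasible datum, every $X_0\in\pd$ and every $\epsilon\in(0,\frac12]$, the relaxed iteration reaches $f\le\epsilon$ within
\[
41\,d^5\log(1/\epsilon)+C f(X_0)
\]
iterations, where $C$ depends only on $d$, $w$ and $\gamma$.
\end{theorem}

In the setting of~\cite{WS} one has $f(I)\le d\log(\Delta/\delta)$. Even for simple data, $G$ itself admits no bound in which the coefficient of $\log(1/\epsilon)$ depends only on $d$ (Example~\ref{ex:gap}). It does satisfy the following bound, whose proof we need as a tool.

\begin{prop}\label{prop:linear}
Suppose that $G$ has a fixed point with $\delta X_0\preceq X^*\preceq\Delta X_0$. Then $X_k=G^k(X_0)$ converges to a fixed point $X_\infty$, and
\[
\max\{4f(X_k),\ \dT(X_k,X_\infty)^2\}\le d\,\frac\Delta\delta\,\Big(1-\frac\gamma6\Big)^k .
\]
\end{prop}

Without a fixed point, $G$ is much slower. For $\Lambda\in\Hd$, let $V_\Lambda(s)$ be the sum of its eigenspaces with eigenvalue at least $s$. Call $\Lambda$ \emph{admissible} if, for every $s\in\R$, the space $V_\Lambda(s)$ is critical and $V_\Lambda(s)/V_\Lambda(s+1)$ is extremisable. Put
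\[
\cc:=\min\{\fn\Lambda^2:\ \Lambda\text{ admissible}\}.
\]

\begin{theorem}\label{thm:exact}
Suppose that the datum is feasible but not extremisable. Then the minimum is attained at a unique $\Lambda$, and $\cc$ is a rational number with $\frac12\le\cc\le\frac{d^3-d}{12}$. For every $X_0\in\pd$, the iterates $X_k=G^k(X_0)$ satisfy
\[
\lim_{k\to\infty}k\,f(X_k)=\cc,\qquad\log X_k=\Lambda\log k+O\big(\sqrt{\log k}\big).
\]
\end{theorem}

In Example~\ref{ex:chain}, the $d$ eigenvalues of an admissible matrix are at least $1$ apart. Hence the value $\cc=(d^3-d)/12$ occurs in every dimension.

\begin{rmk}
We do not use the main theorem of~\cite{WS}. Its proof has a contraction factor $1-\Theta(\mu)$, with the regularisation parameter $\mu$ proportional to $\epsilon$. As we read it, that argument yields $O(\epsilon^{-1}\log(1/\epsilon))$ iterations. Proposition~\ref{prop:linear} gives a bound of the logarithmic form stated there, with the additional factor $1/\gamma$.
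\end{rmk}

\section{Related work}\label{sec:related}
The map $G$ is a form of the alternating scaling algorithm of Garg, Gurvits, Oliveira and Wigderson~\cite{GGOW}, whose bounds are polynomial in $1/\epsilon$. The second-order methods of~\cite{AZ,BFG} are polynomial in $\log(1/\epsilon)$, but solve a constrained quadratic problem at each step. All these bounds are for rational exponents and grow with their common denominator. So do the constants in the estimates $f=O(g)$ that follow from~\cite{GGOW,BFG}. Unlike ours, the bounds are explicit in the bit length. For maps of rank one, Dadush and Ramachandran~\cite{DR} give a strongly polynomial scaling algorithm.

Linear convergence of scaling iterations under spectral hypotheses, or when an exact scaling exists, is studied in~\cite{KLR,FM,SU} and, for matrix scaling, in~\cite{QGGU,He}. Proposition~\ref{prop:linear} belongs to this line of work. Soma and Uschmajew~\cite{SU} accelerate the operator Sinkhorn iteration by overrelaxation when a solution exists.

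Our choice of $\omega$ borrows two ideas. Step sizes reciprocal to Hessian eigenvalues are classical, and Fletcher~\cite{Fl} uses them in sweeps. Davis, Drusvyatskiy and Jiang~\cite{DDJ} alternate short and long gradient steps to obtain nearly linear convergence near minimisers with quartic growth. In our setting there may be no minimiser. We know of no earlier polylogarithmic bound on all feasible data for a method that only chooses a scalar step size.

For matrix scaling without an exact solution, Wang~\cite{Wang} proved the order $1/k$, matching a lower bound of~\cite{QGGU}. The preprint~\cite{Crit} concerns critical convergence of the Sinkhorn iteration and of Tyler's iteration, which is the rank-one case of $G$. We have not compared its statements with ours and claim no priority in those two cases.

The flag of $\Lambda$ is the weight filtration of Haiden, Katzarkov, Kontsevich and Pandit~\cite{HKKP}; see also~\cite{IN}. It is known to govern continuous gradient flows, with finer asymptotics than ours~\cite{HKKP,Lam}. The contribution of Theorem~\ref{thm:exact} is the exact error of the discrete iteration, for maps of any rank. Its proof adapts arguments of Kempf~\cite{Kempf} and Ness~\cite{Ness} on optimal one-parameter subgroups, and it uses the block matrices of~\cite{DW,GGOW}.

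\section{Proofs of the results}\label{sec:proofs}
Except in Section~\ref{sec:exact}, the constants in $O(\cdot)$ and the threshold in ``$g$ is small'' depend only on $d$, $w$ and $\gamma$. In particular, they do not depend on $X$.

\subsection{One step of the map $G_\omega$}
\begin{lem}\label{lem:step}
Let $X=BB^T\in\pd$.
\begin{enumerate}
\item[(a)] For $Y\in\Hd$ there is $\theta>0$ with $|\log\theta|\le\|Y\|_1$ and
\[F(Be^YB^T)-F(X)=\ip RY+\tfrac\theta2\ip Y{HY}.\]
\item[(b)] $F(G(X))\le F(X)-g^2/(2d)$. In particular, $g^2\le2df$.
\item[(c)] Let $0<\omega\le2/\gamma$ and let $g$ be small. At $G_\omega(X)$, with the factor $B(I+\omega R)^{-1/2}$,
\[
P_j^+=P_j+O(g),\quad R^+=R-\omega HR+O(g^2),\quad f^+=f-\omega g^2+\tfrac12\omega^2q^2+O(g^3).
\]
\item[(d)] If $q^2<Kg^3$, the long step is defined and decreases $F$ by at least $g/(5K)$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $y_i$ be the eigenvalues of $Y$ and put $y_J=\sum_{i\in J}y_i$. By the Cauchy--Binet formula,
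\[
\phi(t):=F(Be^{tY}B^T)-F(X)=\sum_jw_j\log\sum_{|J|=d_j}p_{j,J}e^{ty_J}-t\tr Y,
\]
where each $(p_{j,J})_J$ is a probability vector. The second and third derivatives of each logarithm are the variance and third central moment of a random variable whose range has length at most $\|Y\|_1$. Hence $|\phi'''|\le\|Y\|_1\phi''$, an estimate of the type used in~\cite{AZ}. Expanding $\log\det(U_je^{tY}U_j^T)$ gives $\phi'(0)=\ip RY$ and $\phi''(0)=\ip Y{HY}$. Now apply Taylor's theorem.

(b) Since $\log\det M\le\tr(M-I)$, we have
\[\sum_jw_j\log\det(U_jS^{-1}U_j^T)\le\tr(SS^{-1})-d=0.\]
So $F$ drops by at least $-\log\det S=\tr(S-I-\log S)$. The eigenvalues of $S$ lie in $(0,d]$, where $x-1-\log x\ge(x-1)^2/(2d)$.

(c) With $M=(I+\omega R)^{-1/2}$,
\[
P_j^+=MU_j^T(U_jM^2U_j^T)^{-1}U_jM=P_j-\tfrac\omega2(RP_j+P_jR)+\omega P_jRP_j+O(g^2).
\]
Summing with weights $w_j$ gives $R^+$. For $f^+$, use (a) with $Y=-\log(I+\omega R)=-\omega R+O(g^2)$.

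(d) Here $\fn{\omega R}=1/K<1/11$. On $|x|\le1/11$, the function $\log(1+x)$ is $1.1$-Lipschitz and $x\log(1+x)\ge\frac{11}{12}x^2$. For $Y=-\log(I+\omega R)$, using \eqref{eq:lip} and \eqref{eq:H}, we get
\[
\ip RY\le-\frac{11g}{12K},\qquad\ip Y{HY}\le1.21\,\omega^2q^2\le\frac{1.21g}K,\qquad\|Y\|_1\le\frac{1.1\sqrt d}K<0.14 .
\]
The claim follows from (a), since $\frac{11}{12}-\frac{1.21}2e^{0.14}>\frac15$.
\end{proof}

\subsection{Convergence of $G$ for extremisable data}
\begin{lem}\label{lem:geom}
Let $\Ac$ be geometric, $Q_j=A_j^TA_j$ and $\Phi(Y)=\sum_jw_jQ_jYQ_j$. Then
\[
G(X)\preceq\Phi(X),\qquad G(X)^{-1}\preceq\Phi(X^{-1}).
\]
The fixed points of $G$ are the positive definite elements of
\[\mathcal C:=\ker(\mathrm{id}-\Phi)=\{Y\in\Hd:[Q_j,Y]=0\text{ for all }j\}.\]
Every geometric datum equivalent to $\Ac$ has the form $(O_jA_jO)_j$ with $O_j,O$ orthogonal.
\end{lem}
\begin{proof}
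The two descriptions of $\mathcal C$ agree by~\eqref{eq:H}. Put $M_j=A_jXA_j^T$. Conjugating $\left(\begin{smallmatrix}M_j&I\\I&M_j^{-1}\end{smallmatrix}\right)\succeq0$ by $A_j\oplus A_j$ and summing with weights $w_j$ gives $\left(\begin{smallmatrix}\Phi(X)&I\\I&G(X)^{-1}\end{smallmatrix}\right)\succeq0$. Its Schur complement is the first inequality. From $P_j\preceq I$ we get $A_j^TM_j^{-1}A_j\preceq X^{-1}$. Multiplying by $Q_j$ on both sides and summing gives the second.

If $G(Z)=Z$, then $Z\preceq\Phi(Z)$. The traces agree, so $Z\in\mathcal C$. Conversely, if $Z\in\mathcal C\cap\pd$, then $A_j^T(A_jZA_j^T)^{-1}A_j=Q_jZ^{-1}$, so $G(Z)=Z$. Finally, suppose $(C_jA_jB)_j$ is geometric. Then $Z=BB^T$ is a fixed point, and $B=Z^{1/2}O$ with $O$ orthogonal. The matrices $C_jA_jZ^{1/2}$ and $A_j$ have orthonormal rows and the same kernel, so they differ by an orthogonal factor.
\end{proof}

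For an extremisable datum, define
\[
\psi(X):=\min_{Z=G(Z)}\fn{Z^{-1/2}XZ^{-1/2}-Z^{1/2}X^{-1}Z^{1/2}}^2 .
\]
The minimum exists because the fixed points form a closed subset of $\pd$ and the objective is proper.

\begin{lem}\label{lem:psi}
$\psi(G(X))\le(1-\gamma/6)\psi(X)$. Also $4f(X)\le\psi(X)$, and $4\dT(X,Z)^2\le\psi(X)$ for a minimising $Z$.
\end{lem}
\begin{proof}
Pass to an equivalent geometric datum for which the minimiser is $Z=I$. Put $D=X-X^{-1}$ and $M=X+X^{-1}=(D^2+4I)^{1/2}$, so that $\psi:=\psi(X)=\fn D^2$. Varying $Z$ in $\mathcal C$ gives
\[\tr(DMY)=\tr\big((X^2-X^{-2})Y\big)=0\qquad(Y\in\mathcal C).\]
Let $\bar D$ be the orthogonal projection of $D$ onto $\mathcal C$. Put $\sigma=\fn{D-\bar D}$ and $\bar M=(\bar D^2+4I)^{1/2}$. Then $\fn{M-\bar M}\le\sigma$ by~\eqref{eq:lip}. The matrix $Y=\bar M^{-1}\bar D$ lies in $\mathcal C$ and has $\|Y\|\le1$, so
\[
\psi-\sigma^2=\tr(D\bar D)=\tr\big(D(\bar M-M)Y\big)\le\sigma\sqrt\psi .
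\]
This forces $\sigma^2\ge\psi/3$. The operator $\Phi$ is the identity on $\mathcal C$ and has norm at most $1-\gamma$ on $\mathcal C^\perp$. By Lemma~\ref{lem:geom},
\begin{align*}
\psi(G(X))&\le\fn{\Phi(X)}^2+\fn{\Phi(X^{-1})}^2-2d
=\tfrac12\big(\fn{\Phi(D)}^2+\fn{\Phi(M)}^2\big)-2d\\
&\le\tfrac12\big(\psi-\gamma\sigma^2+\psi+4d\big)-2d\le(1-\gamma/6)\psi .
\end{align*}
As in Lemma~\ref{lem:step}(b), $f(X)\le\tr(X-I-\log X)\le\tr(X+X^{-1}-2I)\le\psi/4$. The last claim follows from $2|\log x|\le|x-1/x|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
The fixed point $X^*/\sqrt{\delta\Delta}$ shows that $\psi(X_0)\le d\Delta/\delta$. Let $Z_k$ be a minimiser for $X_k$. For $l\ge k$, non-expansivity gives $\dT(X_k,X_l)\le2\dT(X_k,Z_k)\le\psi(X_k)^{1/2}$. Lemma~\ref{lem:psi} now gives all the assertions.
\end{proof}

\begin{cor}\label{cor:eb}
For an extremisable datum, $g\le\gamma/72$ implies $\psi(X)^{1/2}\le72g/\gamma$.
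\end{cor}
\begin{proof}
Let $X'=G(X)$, and normalise so that the minimiser for $X'$ is $I$. Then $\|X'\|$ and $\|X'^{-1}\|$ are at most $1+\psi(X')^{1/2}$. With $B'=BS^{-1/2}$ we have $X'=B'B'^T$ and $X=B'SB'^T$. Hence $\fn{X-X'}\le g\|X'\|$ and $\fn{X^{-1}-X'^{-1}}\le2g\|X'^{-1}\|$. Therefore
\[
\psi(X)^{1/2}\le\psi(X')^{1/2}+3g\big(1+\psi(X')^{1/2}\big)\le(1-\gamma/12+3g)\psi(X)^{1/2}+3g.\qedhere
\]
\end{proof}

\subsection{Non-asymptotic convergence analysis of the relaxed iteration}
The next lemma shows that, where $g$ is small, the normalised datum $U$ is close to a geometric form of the graded datum.

\begin{lem}\label{lem:flag}
Let $(V_i)_{i=0}^r$ be a reducing chain whose graded datum has gap $\gamma$, and let $\Pi_i$ be the orthogonal projection onto $B^{-1}V_i$. In orthonormal bases adapted to the flags $(B^{-1}V_i)_i$ and $(U_jB^{-1}V_i)_i$, write $U_j=U_j^0+E_j$, with $U_j^0$ block diagonal and $E_j$ strictly block upper triangular. Put $\eta=\sum_jw_j\fn{E_j}^2$ and $t_i=-\tr(\Pi_iR)$. Then $t_i\ge0$ and
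\begin{equation}\label{eq:eta}
\eta\le\sum_it_i\le\tfrac12(d-1)\sqrt d\,g .
\end{equation}
If $g$ is small, then:
\begin{enumerate}
\item[(a)] there is a geometric datum $U^*$ equivalent to the graded datum with $U^*_j=U_j^0+O(g)$;
\item[(b)] $\eta\le f(X)\le\eta+O(g^2)$, and in particular $f(X)\le Kg/8$;
\item[(c)] the spectrum of $H$ lies in $[0,Kg/2]\cup[\gamma/2,1+g]$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $U_j^{ab}$ be the blocks of $U_j$. Its rows are unit vectors and $V_i$ is critical, so
\[
t_i=\sum_jw_j\big(\dim A_jV_i-\fn{U_j\Pi_i}^2\big)=\sum_jw_j\sum_{a\le i<b}\fn{U_j^{ab}}^2 .
\]
Also $t_i=\ip{\frac12I-\Pi_i}R\le\frac12\sqrt d\,g$, and $t_0=t_r=0$. This proves~\eqref{eq:eta}. In particular, $E_j=O(\sqrt g)$.

(a) The datum $U^0$ is equivalent to the graded datum. The matrix $I-U_j^0U_j^{0T}$ is the block diagonal part of $E_jE_j^T$. It is therefore positive semidefinite with trace $\fn{E_j}^2=O(g)$. So the projections of the datum $U^0$ at the point $I$ are $U_j^{0T}U_j^0+O(g)$. On the other hand,
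\begin{equation}\label{eq:P}
P_j=U_j^{0T}U_j^0+\big(U_j^{0T}E_j+E_j^TU_j^0\big)+O(g),
\end{equation}
and the bracket has zero diagonal blocks. Thus the gradient of $U^0$ at $I$ is the block diagonal part of $R$ plus $O(g)$, which is $O(g)$. By Corollary~\ref{cor:eb} and Lemma~\ref{lem:psi}, $f_{U^0}(I)=O(g^2)$, and $U^0$ has a fixed point $Z=I+O(g)$. Take $U_j^*=(U_j^0ZU_j^{0T})^{-1/2}U_j^0Z^{1/2}$.

(b) By Theorem~\ref{thm:bcct}, $\inf F_U=\inf F_{U^0}$. Since $F_U(I)=0$,
\[
f(X)=-\inf F_{U^0}=f_{U^0}(I)+\sum_jw_j\big(-\log\det U_j^0U_j^{0T}\big).
\]
The last sum lies between $\eta$ and $\eta+O(g^2)$. Now use \eqref{eq:eta} and $K/8=d^{3/2}/2$.

(c) Put $Q_j=U_j^{*T}U_j^*$. The matrix $U_j^{0T}E_j$ is strictly block upper triangular, and $\|U_j^0\|\le1$. So \eqref{eq:P} and \eqref{eq:eta} give
\[
\sum_jw_j\fn{P_j-Q_j}^2\le2\eta+O(g^{3/2})\le d^{3/2}g .
\]
Write $H=\mathcal D_P^*\mathcal D_P$, where $\mathcal D_PY=(\sqrt{w_j/2}\,[P_j,Y])_j$. Then
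\[\|\mathcal D_P-\mathcal D_Q\|^2\le2\sum_jw_j\|P_j-Q_j\|^2\le Kg/2.\]
The singular values of $\mathcal D_Q$ lie in $\{0\}\cup[\sqrt\gamma,1]$. Weyl's inequality for singular values finishes the proof.
\end{proof}

We call the eigenvalues in the two intervals of (c) \emph{slow} and \emph{fast}, respectively. The slow ones contribute at most $Kg^3/2$ to $q^2$.

\begin{lem}\label{lem:sweep}
Let $g>0$ be small and $q^2\ge Kg^3$. Then the sweep is not discarded. At its endpoint, either $q'^2<Kg'^3$ or $g'=O(g^{4/3})$.
\end{lem}
\begin{proof}
Decompose $R=\sum_hR_h$ into its non-zero components in the eigenspaces of $H$. The $h_i$ are exactly the fast eigenvalues that occur. There is at least one, because $q^2\ge Kg^3$. Put $\omega_i=1/h_i\in[1/(1+g),2/\gamma]$ and $p_l(h)=\prod_{i\le l}(1-\omega_ih)$.

Since $n\le d^2$, induction with Lemma~\ref{lem:step}(c) shows that all the steps are defined. It also shows that after $l$ steps the gradient is $p_l(H)R+O(g^2)$ and the Hessian is $H+O(g)$. The total change in $F$ is therefore
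\[
\sum_h\fn{R_h}^2\sum_{l=1}^np_{l-1}(h)^2\big(-\omega_l+\tfrac12\omega_l^2h\big)+O(g^3).
\]
For fast $h$, the inner sum telescopes to $(p_n(h)^2-1)/(2h)=-1/(2h)$. For slow $h$, it equals $-\sum_l\omega_l+O(g)\le-1+O(g)$. So $F$ drops by at least $g^2/2-O(g^3)\ge g^2/(2d)$, and the sweep is kept.

At the endpoint, $g'=O(g)$ and $H'R'=Hp_n(H)R+O(g^2)=O(g^2)$, because only slow components survive in $p_n(H)R$. Lemma~\ref{lem:flag}(c), applied at the endpoint, gives
\[
q'^2\le\tfrac12Kg'^3+\tfrac2\gamma\fn{H'R'}^2=\tfrac12Kg'^3+O(g^4).
\]
If $q'^2\ge Kg'^3$, it follows that $g'^3=O(g^4)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a sufficiently small $f_*\in(0,1)$, depending only on $d,w,\gamma$.

\emph{Initial phase.} By Lemma~\ref{lem:step}(b,d), every round decreases $F$ by at least $\min\{g^2/(2d),g/(5K)\}$. By Lemma~\ref{lem:flag}(b), $g$ is bounded below on $\{f>f_*\}$. So $O(f(X_0))$ rounds start in this set. From then on $f\le f_*$, and $g\le\sqrt{2df_*}$ is small at the start of every round.

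\emph{Linear phase.} By Lemmas~\ref{lem:step}(d) and~\ref{lem:flag}(b), a long step now decreases $f$ by at least
\begin{equation}\label{eq:gain}
\frac g{5K}\ge\frac{8f}{5K^2}=\frac f{10d^3}.
\end{equation}
Consider four consecutive rounds, the first of which starts with error $f$ and gradient norm $g$. Suppose that none is a long step. Applying Lemma~\ref{lem:sweep} three times, the fourth starts with gradient norm $O(g^{64/27})=O(f^{32/27})$. By Lemma~\ref{lem:flag}(b), the error there is $O(f^{32/27})$, which is at most $f/2$ by the choice of $f_*$.

Hence any four consecutive rounds multiply the error by at most $1-1/(10d^3)$. This phase therefore uses at most $4d^2\lceil10d^3\log(1/\epsilon)\rceil\le41d^5\log(1/\epsilon)$ iterations.
\end{proof}

\subsection{Dependency of the unrelaxed rate on the input datum}\label{sec:exact}
We now prove Theorem~\ref{thm:exact}. The datum is not extremisable. Constants may depend on it, and in the final proof also on $X_0$. We use two published results.
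\begin{itemize}
\item \emph{Non-commutative rank}~\cite{IQS}. Let $\mathcal L$ be a linear space of real square matrices with $\dim\mathrm{span}(\mathcal LW)\ge\dim W$ for every subspace $W$. Then $\R^{s\times s}\otimes\mathcal L$ contains an invertible matrix for some $s$.
\item \emph{The real Hilbert--Mumford criterion}~\cite{Birkes,RS}. Let $\Gamma\subset GL_d(\R)$ be a real algebraic group closed under transposition, and let $v$ be a vector in a rational representation with $0\in\overline{\Gamma v}$. Then $e^{sM}v\to0$ as $s\to\infty$ for some symmetric $M$ in the Lie algebra of $\Gamma$.
\end{itemize}

The first step is to describe the critical subspaces as invariant subspaces.

\begin{lem}\label{lem:algebra}
There is a unital algebra $\mathfrak A\subset\R^{d\times d}$, with Jacobson radical $\mathfrak N$ and a basis $(N_b)$ of $\mathfrak N$, such that:
\begin{enumerate}
\item[(a)] the critical subspaces are exactly the $\mathfrak A$-invariant ones, and a subquotient $W/V$ is extremisable if and only if $\mathfrak NW\subset V$;
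\item[(b)] $\sum_b\fn{B^{-1}N_bB}^2=O(f(X))$ whenever $X=BB^T$ and $g$ is small.
\end{enumerate}
\end{lem}
\begin{proof}
Choose a rational vector $(n_j/n)_j$, with $n,n_j$ positive integers, that gives the same sign as $w$ to each form $\sum_jw_jk_j-k$ with integers $0\le k,k_j\le d$. It exists because these finitely many linear conditions are rational. It defines the same critical subspaces as $w$ and satisfies the same dimension inequalities.

For $c=(c_j)_j$ with $c_j\in\R^{n_j\times n}$, consider the square matrix
\[
L_\Ac(c)=(c_j\otimes A_j)_j:\ \R^n\otimes\R^d\longrightarrow\bigoplus_j\R^{n_j}\otimes\R^{d_j}.
\]
Given a subspace $\mathcal W$ of the domain, let $V$ be minimal with $\mathcal W\subset\R^n\otimes V$. The images of $\mathcal W$ under all $L_\Ac(c)$ span $\bigoplus_j\R^{n_j}\otimes A_jV$, whose dimension is at least $n\dim V\ge\dim\mathcal W$. After multiplying $n$ and the $n_j$ by a common integer, we may therefore fix $c$ with $L_\Ac(c)$ invertible.

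For any datum $\Ac'$ of the same dimensions with $L_{\Ac'}(c)$ invertible, let $T_a(\Ac')$ list the $d\times d$ blocks of $L_{\Ac'}(c)^{-1}L_{\Ac'}(c')$, as $c'$ runs through a basis. These are rational functions of $\Ac'$. Their domain is open and closed under equivalence, and $T_a((C_jA'_jB)_j)=B^{-1}T_a(\Ac')B$. Let $\mathfrak A$ be the unital algebra generated by the $T_a(\Ac)$.

(a) A subspace $V$ is invariant if and only if $L_\Ac(c')(\R^n\otimes V)\subset L_\Ac(c)(\R^n\otimes V)$ for all $c'$. This says that $\sum_jn_j\dim A_jV=n\dim V$, that is, $V$ is critical. By Theorem~\ref{thm:bcct}, $W/V$ is then extremisable if and only if it is a semisimple $\mathfrak A$-module. That holds if and only if $\mathfrak N$ annihilates it.

(b) Write $N_b$ as a polynomial in the $T_a(\Ac)$, and let $N_b(\Ac')$ be the same polynomial in the $T_a(\Ac')$. Use the notation of Lemma~\ref{lem:flag}. The matrices $L_U(c')$ are block triangular with square diagonal blocks, and these blocks form $L_{U^0}(c')$. So $N_b(U^0)$ is defined and equals the block diagonal part of $N_b(U)=B^{-1}N_bB$. It vanishes, since $\mathfrak NV_i\subset V_{i-1}$.

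By Lemma~\ref{lem:geom}, the geometric data equivalent to the graded datum form a compact set. This set lies in the domain of $N_b(\cdot)$, so $N_b(\cdot)$ is Lipschitz near it. Both $U$ and $U^0$ are within $O(\sqrt g)$ of its point $U^*$. Hence
\[\fn{N_b(U)}^2=\fn{N_b(U)-N_b(U^0)}^2=O(\eta)=O(f).\qedhere\]
\end{proof}

A basis $(v_i)$ of $\R^d$ with real weights $(\lambda_i)$ defines a filtration $V(s)=\mathrm{span}\{v_i:\lambda_i\ge s\}$. This is $V_\Lambda$ for exactly one $\Lambda\in\Hd$, and $\fn\Lambda^2=\sum_i\lambda_i^2$. Call the filtration, or $\Lambda$, \emph{raising} if $\mathfrak NV(s)\subset V(s+1)$ for all $s$. By Lemma~\ref{lem:algebra}, admissible means raising and $\mathfrak A$-invariant.

\begin{lem}\label{lem:kempf}
There is a unique raising $\Lambda$ of least norm. It is admissible, its eigenvalues are rational, and $\frac12\le\cc=\fn\Lambda^2\le(d^3-d)/12$.
\end{lem}
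\begin{proof}
In a given basis, raising means that $\lambda_i\ge\lambda_l+1$ whenever some $N_b$ has a non-zero $(i,l)$ entry. Only finitely many polyhedra arise in this way, and all are rational. Since $\mathfrak N$ is nilpotent, it is strictly upper triangular in some basis. There the weights $\lambda_i=\frac{d+1}2-i$ are allowed, with squared norm $(d^3-d)/12$. So the minimum is attained, at rational weights. As $\mathfrak N\ne0$, two weights differ by at least $1$, which gives the lower bound.

Any two filtrations have a common adapted basis, so strict convexity of the squared norm gives uniqueness. The units of $\mathfrak A$ normalise $\mathfrak N$, hence preserve the minimiser. They span $\mathfrak A$, so the minimiser is invariant.
\end{proof}

\begin{lem}\label{lem:two}
If $g$ is small, then
\[
f(X)\le\sqrt\cc\,g+O(g^2)\qquad\text{and}\qquad\log\frac1{f(X)}\le\frac{\ip\Lambda{\log X}}\cc+O(1).
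\]
\end{lem}
\begin{proof}
Let $\Pi(s)$ be the orthogonal projection onto $B^{-1}V_\Lambda(s)$, and let $\Lambda_B\in\Hd$ be the matrix of this filtration. For $\theta\in[0,1)$, the distinct spaces $V_\Lambda(\theta+i)$, $i\in\mathbb Z$, form a reducing chain. Only finitely many chains occur. So Lemma~\ref{lem:flag} gives, uniformly in $\theta$,
\[f\le-\sum_{i\in\mathbb Z}\tr\big(\Pi(\theta+i)R\big)+O(g^2).\]
Integrate over $\theta$. Since $\int_{-L}^\infty\Pi(s)\,ds=\Lambda_B+LI$ for large $L$ and $\tr R=0$, we get $f\le-\ip{\Lambda_B}R+O(g^2)$. The first claim follows from $\fn{\Lambda_B}^2=\cc$.

For the second, use block matrices with respect to the eigenspaces of $\Lambda$, with distinct eigenvalues $\lambda_1>\dots>\lambda_r$. Let $N_b^1$ consist of the blocks $(i,l)$ of $N_b$ with $\lambda_i-\lambda_l=1$. Let $\Gamma$ be the group of invertible block diagonal matrices $\bigoplus_iB_i$ with $\prod_i|\det B_i|^{\lambda_i}=1$. It is algebraic because the $\lambda_i$ are rational. We claim that
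\[
\beta:=\inf_{B'\in\Gamma}\sum_b\fn{B'^{-1}N_b^1B'}^2>0 .
\]
Otherwise there is a symmetric block diagonal $M$ with $\ip\Lambda M=0$ and $e^{-sM}N^1_be^{sM}\to0$ for all $b$. Work in a joint eigenbasis of $\Lambda$ and $M$. After scaling $M$, its diagonal entries satisfy $M_{uu}-M_{vv}\ge1$ at every non-zero entry $(u,v)$ of an $N_b^1$. At all other non-zero entries of the $N_b$, the constraint on $\Lambda$ is strict. So $(1-\tau)\Lambda+\tau M$ is raising for small $\tau>0$. Its squared norm $(1-\tau)^2\cc+\tau^2\fn M^2$ is less than $\cc$ for small $\tau$, contradicting Lemma~\ref{lem:kempf}.

Now choose the factor $B$ of $X$ to be block upper triangular. Write its diagonal part as $B^0=\bigoplus_iB_i=e^{t\Lambda/2}B'$, where $B'\in\Gamma$ and $\cc\,t=\sum_i\lambda_i\log(\det B_i)^2$. All non-zero blocks of $N_b$ have $\lambda_i-\lambda_l\ge1$. Hence the blocks of $B^{-1}N_bB$ with $\lambda_i-\lambda_l=1$ form $(B^0)^{-1}N_b^1B^0$, and
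\[\sum_b\fn{B^{-1}N_bB}^2\ge\beta e^{-t}.\]
By Lemma~\ref{lem:algebra}(b), $\log(1/f)\le t+O(1)$.

Finally, let $J_i$ be the isometric inclusion of $V_\Lambda(\lambda_i)$. Jensen's inequality in an eigenbasis of $J_i^TX^{-1}J_i$ gives
\[
\sum_{l\le i}\log(\det B_l)^2=-\log\det(J_i^TX^{-1}J_i)\le\tr\big(J_i^T(\log X)J_i\big),
\]
with equality for $i=r$. Summation by parts yields $\cc\,t\le\ip\Lambda{\log X}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Lemma~\ref{lem:kempf} gives the assertions about $\cc$ and $\Lambda$. Write $f_k,g_k$ for the values at $X_k$; they are positive because there is no fixed point. Put
\[
s_k=(f_k-f_{k+1})^{1/2},\qquad a_k=s_k/f_k,\qquad a=\cc^{-1/2}.
\]
Then $\sum_ks_k^2<\infty$, and $g_k\le\sqrt{2d}\,s_k\to0$ by Lemma~\ref{lem:step}(b).

\emph{Upper bound.} By Lemma~\ref{lem:step}(c) and $\fn{HR}^2\le(1+g)q^2$,
\[g_{k+1}^2\le g_k^2-q_k^2+O(g_k^3)\le s_k^2+O(s_k^3).\]
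So $g_{k+1}\le s_k+O(s_k^2)$. Lemma~\ref{lem:two} now gives $f_k=f_{k+1}+s_k^2\le\sqrt\cc\,s_k+O(s_k^2)$. Thus $f_k\to0$ and
\begin{equation}\label{eq:ak}
a_k\ge a-O(s_k),\qquad\frac1{f_{k+1}}-\frac1{f_k}=a_k^2\,\frac{f_k}{f_{k+1}}\ge a_k^2 .
\end{equation}
Summing gives $\limsup kf_k\le\cc$.

\emph{Lower bound.} The Riemannian distance from $X_l$ to $X_{l+1}$ is $\fn{\log(I+R_l)}\le s_{l-1}+O(s_{l-1}^2)$. Together with Lemma~\ref{lem:two}, this gives
\begin{equation}\label{eq:chain}
\begin{split}
\sum_{l<k}a_ls_l\le\log\frac{f_0}{f_k}&\le\frac{\ip\Lambda{\log X_k}}\cc+O(1)\\
&\le a\fn{\log X_k}+O(1)\le a\sum_{l<k}s_l+O(1).
\end{split}
\end{equation}
So the partial sums of $u_l:=s_l(a_l-a)$ are bounded above. By \eqref{eq:ak}, $u_l\ge-O(s_l^2)$. Therefore $\sum_l|u_l|<\infty$.

In particular, $1-f_{l+1}/f_l=u_l+as_l\to0$. By \eqref{eq:ak}, $\Sigma_k:=\sum_{l<k}a_l^2$ satisfies $f_k\Sigma_k\to1$. By dominated convergence,
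\[
f_k\sum_{l<k}a_l(a_l-a)=\sum_{l<k}\frac{f_k}{f_l}\,u_l\longrightarrow0 .
\]
Hence $(1-o(1))\Sigma_k=a\sum_{l<k}a_l\le a\sqrt{k\Sigma_k}$. So $\Sigma_k\le(1+o(1))k/\cc$, and $\liminf kf_k\ge\cc$.

\emph{Direction.} The two ends of \eqref{eq:chain} differ by $O(1)$, so every member equals $\log k+O(1)$. Expanding the square gives $\fn{\log X_k-\Lambda\log k}^2=O(\log k)$.
\end{proof}

\section{Other Picard iterations for computing Brascamp--Lieb constants}\label{sec:other}
Replacing each sweep by one plain step gives a single map in closed form:
\[
\widehat G(X):=\begin{cases}G_{1/(Kg)}(X)&\text{if }q^2<Kg^3,\\ G(X)&\text{otherwise.}\end{cases}
\]
An evaluation costs $O(md^3)$ operations, as for $G$.

\begin{theorem}\label{thm:memoryless}
For every feasible datum, every $X_0\in\pd$ and every $\epsilon\in(0,\frac12]$, the iterates of $\widehat G$ reach $f\le\epsilon$ within $C_0\,d^3\gamma^{-1}\log^2(d/\epsilon)+Cf(X_0)$ steps. Here $C_0$ is absolute and $C$ depends only on $d,w,\gamma$.
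\end{theorem}
\begin{proof}
The initial phase is the same as for Theorem~\ref{thm:main}. Afterwards $g$ is small and $q\le1$. By \eqref{eq:gain}, at most $\lceil10d^3\log(1/\epsilon)\rceil$ further long steps occur while $f>\epsilon$.

At a plain step $q^2\ge Kg^3$, so fast eigenvalues contribute at least half of $q^2=\sum_hh\fn{R_h}^2$. For these, $(1-h)^2\le1-\gamma/2$. By Lemma~\ref{lem:step}(c) and $g^2\le q\sqrt g$,
\[
q^+\le\Big(\sum_hh(1-h)^2\fn{R_h}^2\Big)^{1/2}+O(g^2)\le\big(\sqrt{1-\gamma/4}+O(\sqrt g)\big)q\le(1-\gamma/10)q .
\]
If $f>\epsilon$ at a plain step, then $q^2\ge K(8\epsilon/K)^3\ge(\epsilon/d)^3$ by Lemma~\ref{lem:flag}(b). So at most $1+15\gamma^{-1}\log(d/\epsilon)$ such steps occur in a row. Multiplying the two counts proves the theorem.
\end{proof}

No iteration whose steps have bounded Thompson length can improve on the order $\log(1/\epsilon)$ for all feasible data. Indeed, if there is no extremiser and $\epsilon$ is small, Lemmas~\ref{lem:step}(b) and~\ref{lem:two} show that $f(X)\le\epsilon$ forces $\fn{\log X}\ge\sqrt\cc\log(1/\epsilon)-O(1)$.

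\section{Discussion}\label{sec:disc}
The unrelaxed Picard iteration converges linearly exactly on the extremisable data. On all other feasible data its error is asymptotic to $\cc/k$. Scalar relaxation restores linear convergence on every feasible datum, at an eventual rate that depends only on the dimension.

These are iteration bounds in exact arithmetic. The length of the initial phase depends on the gap $\gamma$, which we have not bounded in terms of the bit length of the datum. We therefore do not settle the question in~\cite{WS} of a running time polynomial in the bit length and $\log(1/\epsilon)$. We have not optimised the factor $d^5$, and we do not know whether a closed-form rule for $\omega$ can remove the second logarithm in Theorem~\ref{thm:memoryless}.

\begin{thebibliography}{99}\small
\bibitem{AZ} Z. Allen-Zhu, A. Garg, Y. Li, R. Oliveira, A. Wigderson. Operator scaling via geodesically convex optimization, invariant theory and polynomial identity testing. STOC 2018.
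\bibitem{BCCT} J. Bennett, A. Carbery, M. Christ, T. Tao. The Brascamp--Lieb inequalities: finiteness, structure and extremals. \emph{Geom. Funct. Anal.} 17 (2008).
\bibitem{Birkes} D. Birkes. Orbits of linear algebraic groups. \emph{Ann. of Math.} 93 (1971).
\bibitem{BL} H. J. Brascamp, E. H. Lieb. Best constants in Young's inequality, its converse, and its generalization to more than three functions. \emph{Adv. Math.} 20 (1976).
\bibitem{BFG} P. B\"urgisser, C. Franks, A. Garg, R. Oliveira, M. Walter, A. Wigderson. Towards a theory of non-commutative optimization. FOCS 2019.
\bibitem{Crit} \emph{Critical convergence and transition laws for Tyler and Sinkhorn iterations.} arXiv:2612.50700.
\bibitem{DR} D. Dadush, A. Ramachandran. Strongly polynomial frame scaling to high precision. arXiv:2402.04799.
\bibitem{DDJ} D. Davis, D. Drusvyatskiy, L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791.
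\bibitem{DW} H. Derksen, J. Weyman. Semi-invariants of quivers and saturation for Littlewood--Richardson coefficients. \emph{J. Amer. Math. Soc.} 13 (2000).
\bibitem{Fl} R. Fletcher. A limited memory steepest descent method. \emph{Math. Program.} 135 (2012).
\bibitem{FM} C. Franks, A. Moitra. Rigorous guarantees for Tyler's M-estimator via quantum expansion. arXiv:2002.00071.
\bibitem{GGOW} A. Garg, L. Gurvits, R. Oliveira, A. Wigderson. Algorithmic and optimization aspects of Brascamp--Lieb inequalities, via operator scaling. \emph{Geom. Funct. Anal.} 28 (2018).
\bibitem{HKKP} F. Haiden, L. Katzarkov, M. Kontsevich, P. Pandit. Semistability, modular lattices, and iterated logarithms. arXiv:1706.01073.
\bibitem{He} K. He. Global Sinkhorn convergence and spectral stability of matrix scaling. arXiv:2611.08963.
\bibitem{IN} A. Ib\'a\~nez N\'u\~nez. Refined Harder--Narasimhan filtrations in moduli theory. arXiv:2311.18050.
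\bibitem{IQS} G. Ivanyos, Y. Qiao, K. V. Subrahmanyam. Constructive non-commutative rank computation is in deterministic polynomial time. \emph{Comput. Complexity} 27 (2018).
\bibitem{Kempf} G. Kempf. Instability in invariant theory. \emph{Ann. of Math.} 108 (1978).
\bibitem{KLR} T. C. Kwok, L. C. Lau, A. Ramachandran. Spectral analysis of matrix scaling and operator scaling. arXiv:1904.03213.
\bibitem{Lam} S. T. Lam. Semistability and asymptotics of geometric flows. arXiv:2606.09235.
\bibitem{Lieb} E. H. Lieb. Gaussian kernels have only Gaussian maximizers. \emph{Invent. Math.} 102 (1990).
\bibitem{Ness} L. Ness. A stratification of the null cone via the moment map. \emph{Amer. J. Math.} 106 (1984).
\bibitem{QGGU} Z. Qu, A. Galichon, W. Gao, J. Ugander. On Sinkhorn's algorithm and choice modeling. arXiv:2310.00260.
\bibitem{RS} R. W. Richardson, P. J. Slodowy. Minimum vectors for real reductive algebraic groups. \emph{J. London Math. Soc.} 42 (1990).
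\bibitem{SU} T. Soma, A. Uschmajew. Accelerating operator Sinkhorn iteration with overrelaxation. arXiv:2410.14104.
\bibitem{Wang} G. Wang. Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis. arXiv:2606.28973.
\bibitem{WS} M. Weber, S. Sra. Computing Brascamp--Lieb constants through the lens of Thompson geometry. arXiv:2208.05013.
\end{thebibliography}
\end{document}
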